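\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{condS}{Condition S}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\hat}{\widehat}

\title{\bf A Short Derivation of the Asymptotic Theory for\\
Time-Varying Matrix Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long matrix-valued time series call for factor loadings that can drift.
Chen, Chen, Bolivar and Chen (2024) estimate such loadings by local principal
components, and their main results are a convergence rate and a normal limit.
We derive both from a single expansion. Its remainder is controlled by a
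second-moment calculation at one date, followed by truncation, so no
fourth-order sums over pairs of dates are needed. The argument covers the whole
original range of bandwidths and dimensions. The printed statements require
some repairs: a first-order bias at the two ends of the sample, adjusted bias
and variance constants, and a few regularity conditions missing from the formal
assumptions. Counterexamples show that the printed rate fails at the boundary,
and in the interior if any condition we add for it is deleted.
\end{abstract}

\section{Introduction}

Bilateral trade volumes and country-by-indicator panels are recorded as one
matrix per period, often for decades. A matrix factor model
\citep{Wang2019} summarizes such data by row and column loadings. To allow for
gradual structural change, \citet{CCBC}, henceforth CCBC, let both loadings
vary smoothly and estimate them by kernel-weighted principal component analysis
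(PCA). Their Theorems 1 and 2 give the rate and the limiting distribution of
this estimator.

The usual route to results of this type goes back to \citet{Bai2003}: insert the
model into the eigenvector equation and find the order of each resulting term.
The shortest version we know is that of \citet{BaiNg2020}, for vector data with
constant loadings. There the orders of the quadratic noise terms and the central
limit theorem are taken as assumptions. Matrix data with constant loadings are
treated by \citet{ChenFan2023} and by \citet[Theorems 3.3 and 3.4]{Yu2022}. The
latter control the quadratic terms through fourth-order covariances summed over
rows, columns and dates. Local PCA for vector data is studied by
\citet{Motta2011} and \citet{SuWang2017,SuWang2020}, where the drift of the
loadings adds further terms.

In this paper, we shorten the route in two ways. First, we multiply the
perturbation of the scatter matrix by the true loading matrix \emph{before}
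averaging over time. At each date this leaves a drift, a term linear in the
noise, and a remainder. The same decomposition yields both the rate and the
normal limit. Second, we do not look for the order of the averaged remainder.
A crude truncation bound, using only its second moment at a single date, is
already negligible relative to the target rate. The proof thus consists of one
averaging lemma and one same-date calculation. The central limit theorem is
proved rather than assumed.

The individual tools are classical. The eigenvector identity, the substitution
of the rotated loading into it, and the identification of the limiting rotation
follow \citet{Bai2003}, \citet{BaiNg2020} and \citet{Yu2022}. Truncation and
Bernstein's blocks are standard for mixing sequences \citep{Ibragimov1962}. We
use no result of CCBC. Their proofs are deferred to an appendix that is not part
of the text available to us, so our comparison of methods is with the works just
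cited.

Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator.
Section \ref{sec:theory} states the assumptions and theorems and explains how
they differ from the printed versions. Section \ref{sec:concl} concludes.
Appendix \ref{app:proofs} contains the proofs and Appendix \ref{app:ex} the
counterexamples.

\section{The Model with Time-Varying Loadings}\label{sec:model}

The observations are the $p\times q$ matrices
\begin{equation}\label{model}
Y_s=R_sF_sC_s^\top+E_s,\qquad s\in[T]=\{1,\dots,T\}.
\end{equation}
Here $F_s$ is a $k\times r$ factor matrix, $E_s=(e_{s,ij})$ is noise, and
$R_s=R(s/T)$, $C_s=C(s/T)$ for deterministic functions on $[0,1]$. The rows of
$R_s$, $C_s$ and $E_s$, written as column vectors, are $R_{s,i}=R_i(s/T)$,
$C_{s,j}=C_j(s/T)$ and $e_{s,i}$. A superscript $(c)$ denotes the $c$-th
derivative. Put
\[
\Sigma_{R,t}^{(c)}=\frac{R_t^\top R_t^{(c)}}{p},\qquad
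\Sigma_{FC,t}^{(c_1,c_2)}
=\E\Big[F_t\frac{C_t^{(c_1)\top}C_t^{(c_2)}}{q}F_t^\top\Big],\qquad
\Sigma_{FC,t}=\Sigma_{FC,t}^{(0,0)} .
\]
Transposing \eqref{model} exchanges $(R,p,k)$ with $(C,q,r)$ and replaces
$F_s,E_s$ by their transposes. Every object defined for rows thereby has a
column counterpart.

We write $|\cdot|$ for the Euclidean or Frobenius norm and
$\|X\|_\kappa=(\E|X|^\kappa)^{1/\kappa}$. The relation $x\lesssim y$ means that
$x$ is at most $y$ times a constant independent of $T,p,q$ and of all row,
column and time indices.

\section{Estimation}\label{sec:est}

Fix a date $t$, which may depend on $T$. Let $K$ be a kernel supported on
$[-1,1]$, let $h$ be a bandwidth, and set $n=Th$. Call $t$ \emph{interior} if
$\lfloor n\rfloor\le t\le T-\lfloor n\rfloor$. The weights and the local scatter
matrix of CCBC are
\[
w_s=\frac{1}{nc_t}K\Big(\frac{s-t}{n}\Big),\qquad
\hat M_{R,t}=\frac1{pq}\sum_{s=1}^Tw_sY_sY_s^\top,
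\]
where $c_t=1$ at interior dates and $c_t=\int_{-t/n}^{(T-t)/n}K(u)\,du$
otherwise. Let $\hat V_{R,t}$ be the diagonal matrix of the $k$ largest
eigenvalues of $\hat M_{R,t}$, in decreasing order. The estimator $\hat R_t$
collects the corresponding eigenvectors, scaled so that
$\hat R_t^\top\hat R_t=pI_k$. Its target is $R_tH_{R,t}$, with CCBC's rotation
\begin{equation}\label{H}
H_{R,t}=\Big(\sum_sw_sG_s\Big)\frac{R_t^\top\hat R_t}{p}\hat V_{R,t}^{-1},
\qquad G_s=F_s\frac{C_t^\top C_t}{q}F_s^\top .
\end{equation}
Transposition defines $\hat C_t$ and $H_{C,t}$.

\section{Theory}\label{sec:theory}

Throughout, $k$ and $r$ are fixed, $T,p,q\to\infty$, $h\to0$ and
$Th^3\to\infty$. We keep CCBC's numbering of the assumptions and list only the
parts we use. Each condition is imposed on \eqref{model} and on its transpose.

\begin{assumption}[\textbf{Mixing}]\label{A1}
The strong mixing coefficients of $(F_s,E_s)$ are bounded by a fixed
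nonincreasing sequence $\alpha(\ell)$ with
$\sum_\ell\alpha(\ell)^{1-2/\gamma}<\infty$ for some $\gamma>2$.
\end{assumption}

\begin{assumption}[\textbf{Factors and noise}]\label{A2}
$\|F_s\|_4\lesssim1$, $\|e_{s,ij}\|_8\lesssim1$, $\E e_{s,ij}=0$ and
$\E[e_{s,ij}F_s]=0$.
\end{assumption}

\begin{assumption}[\textbf{Loadings}]\label{A3}
$|R_{s,i}|\lesssim1$, and $\max_s|p^{-1}R_s^\top R_s-\Omega_{R,s}|\to0$ for
positive definite matrices $\Omega_{R,s}$.
\end{assumption}

\begin{assumption}[\textbf{Cross-sectional dependence}]\label{A4}
With $U_s=\E[E_sE_s^\top]/q$,
\[
\sum_l|U_{s,li}|\lesssim1,\qquad
\sum_{l'}\sum_{j'\ne j}
\big|\Cov(e_{s,ij}e_{s,lj},\,e_{s,ij'}e_{s,l'j'})\big|\lesssim1 .
\]
\end{assumption}

\begin{assumption}[\textbf{Smoothness and weighted sums}]\label{A5}
The functions $R_i(\cdot)$ are twice continuously differentiable. For some $m>2$
and $a,b>1$ with $1/a+1/b=1$, and for $c=0,1$,
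\[
\|F_s\|_{ma}\lesssim1,\qquad
\|C_s^{(c)\top}e_{s,i}\|_{mb}\lesssim\sqrt q,\qquad
\|R_s^\top E_sC_s\|_{mb}\lesssim\sqrt{pq}.
\]
\end{assumption}

\begin{assumption}[\textbf{Kernel}]\label{A6}
$K$ is a symmetric probability density, Lipschitz on its support $[-1,1]$.
\end{assumption}

Assumption \ref{A4} involves one date only. CCBC's conditions on covariances
between different dates, and their Assumption 4(b), are not needed. On the other
hand, their formal list has to be supplemented as follows.

\begin{condS}\leavevmode
\begin{enumerate}[label=\textup{(S\arabic*)},nosep]
\item The process $F_s$ is stationary.
\item The first two derivatives of the loading functions are uniformly bounded.
\item The eigenvalues of $\Omega_{R,t}\Sigma_{FC,t}$ are bounded away from zero.
\item The exponents in Assumptions \ref{A1} and \ref{A5} satisfy $m\ge\gamma$
and $ma\ge2\gamma$.
\end{enumerate}
\end{condS}

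CCBC invoke (S1) in the text of their Section 3. Parts (S2) and (S3) are uniform
readings of their smoothness and positive definiteness requirements. Part (S4)
is the usual match between moments and mixing, which they leave unspecified.
Appendix \ref{app:ex} shows that their Theorem 1 is false if any part, or either
inequality in (S4), is deleted.

Let $\beta_c=\sum_sw_s\{(s-t)/T\}^c$, $\mu_2=\int u^2K(u)\,du$ and
$\nu_0=\int K^2(u)\,du$. At every date $|\beta_c|\lesssim h^c$. At interior dates
symmetry cancels all but at most one term of $\beta_1$, and Riemann sums give
the other two relations in
\begin{equation}\label{interior}
\beta_1=O(1/T)=o(h^2),\qquad \beta_2=\mu_2h^2+o(h^2),\qquad
n\sum_sw_s^2\to\nu_0 .
\end{equation}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A6} and Condition S, at interior dates,
\begin{align*}
\frac1p|\hat R_t-R_tH_{R,t}|^2&=O_p\Big(\frac1{p^2}+\frac1{Tqh}+h^4\Big),\\
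\frac1q|\hat C_t-C_tH_{C,t}|^2&=O_p\Big(\frac1{q^2}+\frac1{Tph}+h^4\Big).
\end{align*}
At arbitrary dates the same holds with $\beta_1^2$ added to each rate. Both
rotations are invertible with probability tending to one.
\end{theorem}

These are the rates of CCBC's Theorem 1, and they imply its spectral norm
bounds. CCBC assert a bias of order $h^2$ at the boundary as well. However,
dividing by $c_t$ restores only the mass of the kernel, and its first moment
remains of order $h$. This is the familiar boundary effect of local constant
smoothing, and Appendix \ref{app:ex} shows that $\beta_1^2$ cannot be omitted.

For the limiting distribution, fix a row $i$.

\begin{assumption}[\textbf{Limits}]\label{A7}
Along the chosen dates, $\Omega_{R,t}\to\Omega$ and $\Sigma_{FC,t}\to\Sigma$,
where $\Omega\Sigma$ has distinct positive eigenvalues. The second derivatives
of the loading functions are equicontinuous, $(F_s,E_s)$ is stationary, and the
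following limit exists:
\[
\Phi_i=\lim\frac1{qT}\sum_{s,s'=1}^T
\E\big[F_sC_t^\top e_{s,i}e_{s',i}^\top C_tF_{s'}^\top\big].
\]
\end{assumption}

The eigenvalue condition is CCBC's Assumption 7. The rest spells out what their
limit formulas presuppose. Equicontinuity gives a Taylor remainder of order
$o(h^2)$, and stationarity lets the whole-sample average $\Phi_i$ describe the
variance near $t$.

Write $\Sigma^{1/2}\Omega\Sigma^{1/2}=\Psi V\Psi^\top$, with $\Psi$ orthogonal
and $V$ diagonal and decreasing, and let $Q=V^{1/2}\Psi^\top\Sigma^{-1/2}$. The
arbitrary column signs of $\hat R_t$ are matched to those of $\Psi$ by making
the diagonal of $\Psi^\top\Sigma^{1/2}R_t^\top\hat R_t$ nonnegative. Finally, let
\[
g_i(u)=\frac{R_t^\top R(u)}{p}\;
\E\Big[F_t\frac{C(u)^\top C(u)}{q}F_t^\top\Big]R_i(u).
\]

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1}--\ref{A7} and Condition S hold,
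$\sqrt{qTh}/p\to0$, and $n\sum_sw_s^2\to\nu$. Then
\[
\sqrt{qTh}\,\big(\hat R_{t,i}-H_{R,t}^\top R_{t,i}-B_{t,i}\big)
\xrightarrow{d}N\big(0,\ \nu V^{-1}Q\Phi_iQ^\top V^{-1}\big),
\]
where
\[
B_{t,i}=V^{-1}H_{R,t}^\top\big\{\beta_1g_i'(t/T)+\tfrac12\beta_2g_i''(t/T)\big\}
+o_p(h^2+|\beta_1|).
\]
In particular, at interior dates $\nu=\nu_0$ and
\begin{equation}\label{bias}
B_{t,i}=\frac{h^2\mu_2}{2}V^{-1}H_{R,t}^\top\!\!\sum_{c_1+\dots+c_4=2}
\frac{2}{c_1!\,c_2!\,c_3!\,c_4!}\,
\Sigma_{R,t}^{(c_1)}\Sigma_{FC,t}^{(c_2,c_3)}R_{t,i}^{(c_4)}+o_p(h^2).
\end{equation}
The transposed statement holds for $\hat C_{t,j}$ when $\sqrt{pTh}/q\to0$.
\end{theorem}

At interior dates this is CCBC's Theorem 2, including its $o_p(h^2)$ term in the
centering, with two adjustments of constants. Their bias sum must be counted
with the Leibniz multiplicities shown in \eqref{bias}. Also, they take $V$ and
$\Psi$ from the spectral decomposition of $\Sigma$, which agrees with ours under
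the normalization $\Omega=I_k$.

\section{Conclusion}\label{sec:concl}

Up to a negligible remainder, each row of the local PCA error is an ordinary
kernel average of a drift and a term linear in the noise. Its bias and variance
give the convergence rate, and its central limit theorem gives the limiting
distribution. Serial dependence enters only through the mixing coefficients, and
the cross-sectional conditions on the noise are needed one date at a time.

\appendix
\section{Proofs}\label{app:proofs}

By transposition it suffices to treat rows. We drop the subscripts $R$ and $t$,
so that $R=R_t$, $R_i=R_{t,i}$, $H=H_{R,t}$, and so on. Put
\[
\Omega_p=\frac{R^\top R}{p},\qquad
\delta=\frac1p+h^2+\frac1{\sqrt{nq}},\qquad
\theta=\frac{\gamma-2}{\gamma-1}\in(0,1),\qquad \alpha(0)=1.
\]
Eventually $\delta\le1$, so $\max(p^{-1/2},h)\le\delta^{1/2}\le\delta^{\theta/2}$.
Only dates with $|s-t|\le n$ carry weight, and we restrict $s$ to this window.
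Setting $w_s=0$ outside $[T]$, Assumption \ref{A6} gives
\begin{equation}\label{weights}
0\le w_s\lesssim1/n,\qquad \sum_sw_s\to1,\qquad
\sum_{s\in\mathbb Z}|w_{s+1}-w_s|\lesssim1/n .
\end{equation}

We quote two inequalities. Let $X$ and $X'$ be functions of the process up to
some date $s$ and from date $s+\ell$ on, respectively. If they are real, then
\begin{equation}\label{dav}
|\Cov(X,X')|\le12\,\alpha(\ell)^{1-2/\gamma}\|X\|_\gamma\|X'\|_\gamma
\end{equation}
\citep{Davydov1968}. If they are complex with modulus at most one, then
$|\E XX'-\E X\,\E X'|\le16\alpha(\ell)$ \citep{VR1959}.

\subsection{Two lemmas}

\begin{lemma}[Averaging]\label{L1}
Let $X_s$ be a vector-valued function of $(F_s,E_s)$, whose dimension may grow,
and let $\bar X=\sum_sw_s(X_s-\E X_s)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\|\bar X\|_2\lesssim n^{-1/2}\max_s\|X_s\|_\gamma$.
\item If $\|X_s\|_2\lesssim\delta^{\theta/2}q^{-1/2}+h^2$, then
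$\bar X=o_p(\delta)$.
\item If $X_s$ is real, $\|X_s\|_\gamma\lesssim1$ and $n\Var\bar X\to\sigma^2$,
then $\sqrt n\,\bar X\xrightarrow{d}N(0,\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real $X_s$, \eqref{weights} and \eqref{dav} give
$\Var\bar X\lesssim n^{-1}\sum_sw_s\|X_s\|_\gamma^2$. For vectors, apply this to
$v^\top X_s$ and integrate over a standard normal vector $v$. The left side
becomes $\E|\bar X|^2$. On the right, Jensen's inequality gives
\[
\E_v\|v^\top X_s\|_\gamma^2\le(\E\,\E_v|v^\top X_s|^\gamma)^{2/\gamma}
\lesssim\|X_s\|_\gamma^2 .
\]
(Dimension-free bounds of this kind go back to \citealp{DP1982}.)

(b) Let $\tau=\max_s\|X_s\|_2$ and $M=n^{1/2-\theta/4}$, so that
$M^{2-2/\gamma}=\sqrt n$. Split $X_s$ according to whether $|X_s|>\tau M$. The
large part has $L^1$ norm at most $\tau/M$. The small part has $L^\gamma$ norm at
most $\tau M^{1-2/\gamma}=\sqrt n\,\tau/M$. Hence, by (a),
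\[
\E|\bar X|\lesssim\frac\tau M
\lesssim q^{-\theta/4}\,\delta^{\theta/2}\Big(\frac1{\sqrt{nq}}\Big)^{1-\theta/2}
+\frac{h^2}{M}
\le\big(q^{-\theta/4}+M^{-1}\big)\delta=o(\delta).
\]

(c) Monotonicity and summability give
$\alpha(\ell)\lesssim\ell^{-\gamma/(\gamma-2)}$. We can therefore fix
$\epsilon\in(0,1/4)$ with
$n^{1/2+\epsilon}\alpha(\lfloor n^{1/2-2\epsilon}\rfloor)\to0$. The variables
$X_s1\{|X_s|>n^{\epsilon/2}\}$ tend to zero in $L^2$, uniformly in $s$. By
\eqref{dav}, their contribution to $\sqrt n\,\bar X$ has variance
$\lesssim\sum_\ell\min\{\alpha(\ell)^{1-2/\gamma},o(1)\}\to0$. So we may assume
$|X_s|\le n^{\epsilon/2}$.

Cut the window into alternating blocks of lengths
$\lfloor n^{1/2-\epsilon}\rfloor$ and $\lfloor n^{1/2-2\epsilon}\rfloor$. The
short blocks contain $o(n)$ dates, so by \eqref{dav} they contribute $o(1)$ in
$L^2$. Each long block contributes at most $O(n^{-\epsilon/2})$ in absolute
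value. The variances of these contributions add up to $\sigma^2+o(1)$, because
the sum of the covariances between long blocks is bounded by a multiple of a
vanishing tail of $\sum_\ell\alpha(\ell)^{1-2/\gamma}$. Replacing the long blocks
by independent copies changes the characteristic function by
$O\{n^{1/2+\epsilon}\alpha(\lfloor n^{1/2-2\epsilon}\rfloor)\}=o(1)$.
Lindeberg's theorem finishes the proof.
\end{proof}

The perturbation at date $s$ and its linear part are
\[
Z_s=q^{-1}Y_sY_s^\top-RG_sR^\top,\qquad z_{s,i}=q^{-1}F_sC_s^\top e_{s,i}.
\]
Assumptions \ref{A2} and \ref{A5}, H\"older's inequality and $m\ge\gamma$ give
\begin{equation}\label{z}
\E z_{s,i}=0,\qquad\|z_{s,i}\|_\gamma\lesssim q^{-1/2}.
\end{equation}

\begin{lemma}[One date]\label{L2}
The $i$-th column $Z_{s,i}$ of $Z_s$ satisfies
$p^{-1}\E|Z_{s,i}|^2\lesssim h^2+q^{-1}+p^{-1}$, and
\[
p^{-1}R^\top Z_{s,i}=d_{s,i}+\Omega_pz_{s,i}+\rho_{s,i},
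\]
where
\begin{gather*}
\E d_{s,i}=g_i(s/T)-g_i(t/T),\qquad\|d_{s,i}\|_\gamma\lesssim h,\\
|\E\rho_{s,i}|\lesssim1/p,\qquad
\|\rho_{s,i}-\E\rho_{s,i}\|_2\lesssim\delta^{\theta/2}q^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
With $D_s=q^{-1}R_sF_sC_s^\top C_sF_s^\top R_s^\top-RG_sR^\top$, the model gives
\begin{equation}\label{entry}
Z_{s,li}=D_{s,li}+R_{s,l}^\top z_{s,i}+z_{s,l}^\top R_{s,i}
+\frac1q\sum_je_{s,lj}e_{s,ij}.
\end{equation}
By (S2), $|D_{s,li}|\lesssim h|F_s|^2$, so $\|D_{s,li}\|_\gamma\lesssim h$ because
$ma\ge2\gamma$. The last term has mean $U_{s,li}$ and, by Assumptions \ref{A2}
and \ref{A4}, variance $O(1/q)$. Together with \eqref{z} and
$\sum_lU_{s,li}^2\lesssim1$, this proves the first bound.

Now multiply \eqref{entry} by $R_l/p$ and sum over $l$. The term
$d_{s,i}=p^{-1}\sum_lR_lD_{s,li}$ has the stated norm, and by (S1) the stated
mean. With $\eta_j=p^{-1}\sum_lR_le_{s,lj}$, the remainder is
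\[
\rho_{s,i}=\frac{R^\top(R_s-R)}{p}z_{s,i}
+\Big\{\frac{R_s^\top E_sC_sF_s^\top}{pq}
+\frac1p\sum_l(R_l-R_{s,l})z_{s,l}^\top\Big\}R_{s,i}
+\frac1q\sum_je_{s,ij}\eta_j .
\]
Everything before the last sum has mean zero, and has $L^2$ norm
$\lesssim(h+p^{-1/2})q^{-1/2}$ by \eqref{z} and Assumption \ref{A5}. The last sum
has mean $p^{-1}\sum_lR_lU_{s,li}=O(1/p)$. In its variance, the pairs $j\ne j'$
contribute $O(1/(pq))$ by Assumption \ref{A4}. The pairs $j=j'$ contribute at
most $q^{-1}\max_j\|e_{s,ij}\|_8^2\|\eta_j\|_{8/3}^2$.

It remains to check that $\|\eta_j\|_{8/3}\lesssim\delta^{\theta/2}$. Writing
$R_l=R_{s,l}+O(h)$ and using the transpose of Assumption \ref{A5}, we get
$\|\eta_j\|_{\min(\gamma,8/3)}\lesssim p^{-1/2}+h\lesssim\delta^{1/2}$. This
suffices if $\gamma\ge8/3$. Otherwise $\theta<2/3$, and H\"older's inequality
gives
$\|\eta_j\|_{8/3}\le\|\eta_j\|_2^{2/3}\|\eta_j\|_8^{1/3}
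\lesssim\delta^{1/3}\le\delta^{\theta/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $G=\sum_sw_sG_s$, and let $Z=\sum_sw_sZ_s$ have columns $Z_i$. Then
$p\hat M=RGR^\top+Z$. Lemma \ref{L1}(a) gives $G=\Sigma_{FC,t}+o_p(1)$, and the
first bound of Lemma \ref{L2} gives
\begin{equation}\label{crude}
|Z_i|/\sqrt p=o_p(1),\qquad |Z|/p=o_p(1).
\end{equation}
By Weyl's inequality, the diagonal entries of $\hat V$ are within $o_p(1)$ of
the eigenvalues of $\Omega_p\Sigma_{FC,t}$. Hence $\hat V^{-1}$ and $H$ are
$O_p(1)$, by (S3). For $\Delta=\hat R-RH$, the equation
$\hat R=\hat M\hat R\hat V^{-1}$ and \eqref{H} yield
\begin{equation}\label{identity}
\Delta=\frac{Z\hat R}{p}\hat V^{-1}
=\Big(\frac{ZR}{p}H+\frac Zp\Delta\Big)\hat V^{-1}.
\end{equation}
By \eqref{crude} the last term has norm $o_p(1)|\Delta|$. Moving it to the left
gives $|\Delta|\le O_p(1)\,|ZR/p|$.

Since $Z$ is symmetric, the $i$-th row of $ZR/p$ is $\xi_i=p^{-1}R^\top Z_i$.
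Average the decomposition of Lemma \ref{L2} over $s$. The centered drift is
$O_p(h/\sqrt n)$ by Lemma \ref{L1}(a), which is $o_p(h^2)$ because
$Th^3\to\infty$. The centered remainder is $o_p(\delta)$ by Lemma \ref{L1}(b).
Thus
\begin{equation}\label{expansion}
\xi_i=b_i+\Omega_p\sum_sw_sz_{s,i}+O(1/p)+o_p(\delta),\qquad
b_i=\sum_sw_s\{g_i(s/T)-g_i(t/T)\}.
\end{equation}
Here $|b_i|\lesssim|\beta_1|+h^2$ by Taylor's theorem, and
$\sum_sw_sz_{s,i}=O_p((nq)^{-1/2})$ by \eqref{z} and Lemma \ref{L1}(a).

These orders also hold in root mean square over $i$. Indeed, Lemma \ref{L1}
applies to a stacked vector $p^{-1/2}(X_{s,1},\dots,X_{s,p})$, whose $L^\kappa$
norm is at most $\max_i\|X_{s,i}\|_\kappa$ for $\kappa\ge2$. Therefore
\begin{equation}\label{rate}
|\Delta|/\sqrt p=O_p(\delta+|\beta_1|),
\end{equation}
which with \eqref{interior} gives the stated rates. Finally,
$\hat Q=\hat R^\top R/p$ is bounded and
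$I_k=\hat R^\top\hat R/p=\hat QH+o_p(1)$. So $H$ is invertible with probability
tending to one. \qed

\subsection{Proof of Theorem \ref{T2}}

Row $i$ of \eqref{identity} reads
$\Delta_i=\hat V^{-1}(H^\top\xi_i+\Delta^\top Z_i/p)$. The last term is
$o_p(\delta+|\beta_1|)$ by \eqref{crude} and \eqref{rate}. The $O(1/p)$ term in
\eqref{expansion} is now $o(\delta)$, since $\sqrt{nq}/p\to0$.

Let $\zeta_s=q^{-1/2}F_sC_t^\top e_{s,i}$. This sequence is stationary and
centered, with $\|\zeta_s\|_\gamma\lesssim1$. Expand
$C_{s,j}=C_{t,j}+\frac{s-t}{T}C_{t,j}^{(1)}+O(h^2)$. Stationarity and Assumption
\ref{A5} with $c=1$ give
$\|z_{s,i}-q^{-1/2}\zeta_s\|_2\lesssim hq^{-1/2}+h^2$. By Lemma \ref{L1}(b) we
may thus replace $z_{s,i}$ by $q^{-1/2}\zeta_s$ in \eqref{expansion}. Moreover,
$\hat V=V+o_p(1)$, and $\hat Q=H^\top\Omega_p+o_p(1)$ by \eqref{rate}. Hence
\begin{equation}\label{row}
\Delta_i=V^{-1}H^\top b_i+q^{-1/2}V^{-1}\hat Q\sum_sw_s\zeta_s
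+o_p\big(h^2+|\beta_1|\big)+o_p\big((nq)^{-1/2}\big).
\end{equation}
By equicontinuity, $b_i=\beta_1g_i'(t/T)+\frac12\beta_2g_i''(t/T)+o(h^2)$. The
first and third terms of \eqref{row} therefore form $B_{t,i}$. Formula
\eqref{bias} follows from \eqref{interior} and Leibniz's rule.

Next we identify the limit of $\hat Q$. By \eqref{H},
$H=\Sigma\hat Q^\top V^{-1}+o_p(1)$. Insert this into $\hat QH=I_k+o_p(1)$ and
$\hat Q^\top=\Omega H+o_p(1)$. In terms of
$W=\Psi^\top\Sigma^{1/2}\hat Q^\top V^{-1/2}$, the two relations become
\[
W^\top W=I_k+o_p(1),\qquad VW=WV+o_p(1).
\]
The entries of $V$ are distinct, so the off-diagonal entries of $W$ vanish in
probability. Its diagonal is nonnegative by the sign convention. Thus
$W=I_k+o_p(1)$, that is, $\hat Q=Q+o_p(1)$.

Finally, let $\Gamma(\ell)=\E\zeta_s\zeta_{s+\ell}^\top$. Then
\[
n\Var\Big(\sum_sw_s\zeta_s\Big)
=\sum_{|\ell|<T}\Big(n\sum_sw_sw_{s+\ell}\Big)\Gamma(\ell),\qquad
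\Phi_i=\lim\sum_{|\ell|<T}\Big(1-\frac{|\ell|}T\Big)\Gamma(\ell).
\]
By \eqref{weights}, the coefficients $n\sum_sw_sw_{s+\ell}$ are bounded and tend
to $\nu$ for each fixed $\ell$. By \eqref{dav},
$|\Gamma(\ell)|\lesssim\alpha(|\ell|)^{1-2/\gamma}$. Dominated convergence,
applied to the first sum minus $\nu$ times the second, shows that the variance
tends to $\nu\Phi_i$. Lemma \ref{L1}(c) and the Cram\'er--Wold device give
$\sqrt n\sum_sw_s\zeta_s\xrightarrow{d}N(0,\nu\Phi_i)$. The theorem follows from
\eqref{row}. \qed

\section{Counterexamples}\label{app:ex}

The examples below are not used in the proofs. Each satisfies CCBC's Assumptions
1--6 in their original form, with constants independent of $T$, although the
model may depend on $T$. Take $k=r=1$, the uniform kernel, $h=T^{-1/3}\log T$,
$p=q=2\lceil n\rceil$ and $C_s=\mathbf 1$. The printed theorem then claims root
mean square errors of order $h^2=n^{-1}\log^3T$. Unless stated otherwise,
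$t=\lfloor T/2\rfloor$, $F_s=1$, $E_s=0$ and $R_i(u)=\cos u+(-1)^i\sin u$.

Suppose vectors $y_s$ lie in a plane, have lengths $f_s$, and make small signed
angles $\phi_s$ with the true loading vector. The leading eigenvector of
$\sum_sw_sy_sy_s^\top$ then makes an angle $\phi$ with that vector, where
\[
\tan2\phi=\frac{\sum_sw_sf_s^2\sin2\phi_s}{\sum_sw_sf_s^2\cos2\phi_s}.
\]
Whatever the rotation, the root mean square error is at least $|\sin\phi|$. In
the default design $f_s=F_s$ and $\phi_s=(s-t)/T$.

\paragraph{The boundary.}
Take $t=1$. Condition S holds, but $\phi\asymp h\asymp\beta_1$.

\paragraph{Conditions (S1)--(S3).}
Without (S1), take $F_s=1+1\{s>t\}$. Without (S2), replace $u$ in $R_i(u)$ by
$(u-t/T)^2/h$. In both cases $\phi\asymp h$. Without (S3), take $F_s=0$ and
independent standard normal noise. Then $H_{R,t}=0$ and the error equals one.

\paragraph{Condition (S4).}
Let $\chi_v$, $v\in\mathbb Z$, be independent Bernoulli$(1/n)$ variables. Each
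success starts a burst covering the dates $v,\dots,v+L-1$, where $L=o(n)$. Put
$\pi=L/n$. For both processes below, the mixing coefficient vanishes at lags
$\ell\ge L$. At smaller positive lags it is at most $2\pi$, since outside an
event of probability at most $\pi$ the future agrees with a process independent
of the past. Let $A$ be the event that exactly one burst meets the window and
that it starts in $[t+n/3,\,t+n/2]$. Then $P(A)\to e^{-2}/6$.

To violate only $ma\ge2\gamma$, take $L=\lfloor n^{1/5}\rfloor$ and
\[
F_s=\Big(1+\pi^{-1/2}\max_{s-L<v\le s}\chi_v\Big)^{1/2}.
\]
Then $\E F_s^4\le4$ and we may take $\alpha(\ell)=2\ell^{-4}$, $\gamma=m=3$ and
$a=4/3$. On $A$ we have $\phi\asymp h\sqrt\pi\asymp hn^{-2/5}$, so
$\phi/h^2\to\infty$.

To violate only $m\ge\gamma$, take $R_s=\mathbf 1$, $L=\lfloor n^{2/5}\rfloor$,
$\lambda=n^{-7/20}$ and
\[
e_{s,ij}=\lambda\sum_{s-L<v\le s}\chi_v\sigma_{vj},
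\]
with independent uniform signs $\sigma_{vj}$. We may take
$\alpha(\ell)=2\ell^{-3/2}$ and $\gamma=8$. For each fixed $\kappa\ge1$ we have
$\E|e_{s,ij}|^\kappa\lesssim\lambda^\kappa\pi$. Distinct columns are
uncorrelated and $p\lambda^2\pi\to0$, which gives CCBC's Assumptions 4(a) and
4(b). The two sums in their Assumption 4(c) are $O(pq\lambda^4\pi)$ and, by sign
symmetry, $O(pL\lambda^4\pi)$. The normalized sums in their Assumption 5 have
fourth moments $O(p^2\lambda^4\pi)$. All three quantities are bounded, so $m=3$,
$a=8$ and $b=8/7$ are admissible. On $A$, every row of $Y_s$ equals
$(1+\lambda\sigma_{vj})_j$ during the burst and $\mathbf 1$ at the other dates of
the window. With conditional probability tending to one, the angle between these
two vectors is of order $\lambda$. The error of $\hat C_t$ is then at least of
order $\lambda\pi\asymp n^{-19/20}$, which is not $O(h^2)$.

\end{document}
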